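# A short convergence proof for the composite proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** Sagastizábal's composite bundle method minimizes the composition of a real-valued, positively homogeneous convex function with a smooth mapping. We give a short, self-contained proof of its convergence theorem, assuming a bounded initial level set and the original conditions on the parameters and the variable prox-metric. The main simplification concerns runs with finitely many serious steps. One argument by contradiction, ending with the ratio test for series, handles both null and backtracking steps. The mapping need only be continuously differentiable, and after a last serious step the whole sequence of trial points converges.

**Keywords** Nonsmooth optimization · Bundle methods · Composite functions · Null steps

**Mathematics Subject Classification** 90C26 · 49J52 · 65K10

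## 1 Introduction and motivation

The analysis of a proximal bundle method has two parts. Serious steps lower the objective, so a telescoping sum controls them. Null steps change only the model and the prox-parameter, and they account for most of the work. Classical treatments for convex functions are [2] and [7, Ch. XV]. Complexity estimates appear in [4,5,8,11], and a dual view through the conditional gradient method in [10].

Sagastizábal [13] designed a bundle method for the possibly nonconvex problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f:=h\circ c, \tag{1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and positively homogeneous of degree one, and $c:\mathbb R^n\to\mathbb R^m$ is smooth. It is an implementable form of the proximal method of Lewis and Wright [9]. Three features complicate its analysis: the prox-metric is variable, the prox-parameter may tend to infinity, and a *backtracking* step is taken when the linearization of $c$ is too inaccurate.

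Later work includes convergence rates for descent sequences under an error bound [1]. The closest development is by de Oliveira and Royset [3]. They admit convex constraints, Lipschitz convex outer functions without homogeneity, and inner mappings with Lipschitz derivatives, but use a scalar prox-term. For the variable-metric result [13, Thm. 1], we know of no proof other than the original one.

We prove that theorem by following one quantity, the predicted decrease multiplied by the smallest eigenvalue of the metric. Suppose it stays away from zero after the last serious step. Then backtracking must cease, by differentiability of $c$. Two standard cutting-plane inequalities then make the predicted decrease summable, which the condition on the metric forbids. The inequalities are classical. Our contribution is this arrangement of them, which removes most intermediate stages of the original proof.

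Section 2 collects the facts needed about $h$, and Sect. 3 states the algorithm. The proof is in Sect. 4, and Sect. 5 compares it with earlier arguments.

## 2 Outer function and conceptual model

Throughout, $c$ is of class $C^1$, with Jacobian $Dc$, and $|\cdot|$ is the Euclidean norm or its operator norm. The set

$$S:=\partial h(0)=\{G\in\mathbb R^m: G^\top C\le h(C)\text{ for all }C\in\mathbb R^m\}$$

is nonempty, convex and compact, being a subdifferential of a finite convex function. Put $L:=\max_{G\in S}|G|$. We recall the standard formula

$$\partial h(C)=\{G\in S: G^\top C=h(C)\}. \tag{2}$$

Indeed, for $G\in\partial h(C)$, the subgradient inequality tested at $0$ and $2C$ gives $G^\top C=h(C)$. Given this equality, the subgradient inequality says exactly that $G\in S$.

As in [13], a point $x$ is *critical* for (1) if $0\in Dc(x)^\top\partial h(c(x))$. This set equals $\partial f(x)$ by the chain rule [12, Thm. 10.6]. By (2), $x$ is critical if and only if

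$$G^\top c(x)=f(x)\quad\text{and}\quad Dc(x)^\top G=0\qquad\text{for some }G\in S. \tag{3}$$

At a prox-center $x^k$, write $D_k:=Dc(x^k)$ and $c_k(d):=c(x^k)+D_kd$. The *conceptual model* of $f(x^k+d)$ is $h(c_k(d))$. At iteration $\ell$, a finite bundle $\mathtt B_\ell\subset S$ replaces $h$ by

$$\check h_\ell(C):=\max_{G\in\mathtt B_\ell}G^\top C=\max_{G\in\operatorname{conv}\mathtt B_\ell}G^\top C. \tag{4}$$

## 3 Composite bundle method

The index $\ell$ counts iterations, and $k=k(\ell)$ counts the serious steps made before iteration $\ell$. The prox-metric is given by a positive definite matrix $M_k^\ell=M_k+\mu_\ell I$, with $M_k$ symmetric and $\mu_\ell\ge0$. We write

$$|d|_\ell^2:=d^\top M_k^\ell d,\qquad a_\ell:=\lambda_{\min}(M_k)+\mu_\ell,\qquad b_\ell:=\lambda_{\max}(M_k)+\mu_\ell,$$

so that $0<a_\ell\le b_\ell$ are the extreme eigenvalues of $M_k^\ell$. The direction $d^\ell$ solves

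$$\min_{d\in\mathbb R^n}\ \check h_\ell(c_k(d))+\tfrac12|d|_\ell^2 . \tag{5}$$

The multipliers of this quadratic program give an *aggregate gradient* $\hat G^\ell\in\operatorname{conv}\mathtt B_\ell\subset S$ with

$$M_k^\ell d^\ell+D_k^\top\hat G^\ell=0,\qquad \check h_\ell(c_k(d^\ell))=\hat G^{\ell\top}c_k(d^\ell). \tag{6}$$

The *aggregate error* and the *predicted decrease* are

$$\hat e_\ell:=f(x^k)-\hat G^{\ell\top}c(x^k),\qquad \delta_\ell:=f(x^k)-\check h_\ell(c_k(d^\ell))-\tfrac12|d^\ell|_\ell^2 . \tag{7}$$

Here is the method of [13], with the zero stopping tolerance and the parameter range used in its convergence theorem.

**Algorithm 1** (Composite bundle)

**Step 0** (Initialization) Choose $x^0$, constants $0<m_2<m_1<1$ and $\mu_{\min}>0$, and a positive definite $M_0^0$. Let $\mathtt B_0$ consist of one element of $\partial h(c(x^0))$, and set $k=\ell=0$.

**Step 1** (Subproblem) Compute $d^\ell,\hat G^\ell,\hat e_\ell,\delta_\ell$ from (5)–(7).

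**Step 2** (Stopping test) If $\hat e_\ell=0$ and $D_k^\top\hat G^\ell=0$, stop. Otherwise obtain $G^\ell\in\partial h(c_k(d^\ell))$.

**Step 3** (Type of step) Test the inequality

$$h(c_k(d^\ell))\le f(x^k)-m_1\delta_\ell . \tag{8}$$

If it holds, obtain $\Gamma^\ell\in\partial h(c(x^k+d^\ell))$ and test

$$\Gamma^{\ell\top}\big[c(x^k+d^\ell)-c_k(d^\ell)\big]\le m_2\delta_\ell . \tag{9}$$

- If (8) fails, the step is *null*. Choose $\mu_{\ell+1}\ge\mu_\ell$.
- If (8) holds and (9) fails, the step is *backtracking*. Choose $\mu_{\ell+1}\ge\mu_\ell+\mu_{\min}$.
- If both hold, the step is *serious*. Set $\ell_k:=\ell$ and $x^{k+1}:=x^k+d^\ell$, choose $M_{k+1}$ and $\mu_{\ell+1}$ with $M_{k+1}^{\ell+1}$ positive definite, and increase $k$ by one.

**Step 4** (Bundle update) After a backtracking step keep $\mathtt B_{\ell+1}=\mathtt B_\ell$. Otherwise choose a finite set $\mathtt B_{\ell+1}\subset S$ with

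$$\hat G^\ell,\ G^\ell\in\operatorname{conv}\mathtt B_{\ell+1}. \tag{10}$$

Increase $\ell$ by one and return to Step 1.

The bundle rules of [13] add $G^\ell$ and retain either $\hat G^\ell$ or all elements with positive multipliers. They are therefore instances of Step 4.

As a function of $d$, the left side below is a quadratic with Hessian $-M_k^\ell$. By (6) and (7), it has zero gradient and value $\delta_\ell$ at $d^\ell$. Hence

$$f(x^k)-\hat G^{\ell\top}c_k(d)-\tfrac12|d|_\ell^2=\delta_\ell-\tfrac12|d-d^\ell|_\ell^2\qquad\text{for all }d. \tag{11}$$

Setting $d=0$ gives $\delta_\ell=\hat e_\ell+\frac12|d^\ell|_\ell^2$, where $\hat e_\ell\ge0$ because $\hat G^\ell\in S$. Since $|D_k^\top\hat G^\ell|^2=|M_k^\ell d^\ell|^2\le b_\ell|d^\ell|_\ell^2$, we obtain

$$0\le\hat e_\ell\le\delta_\ell,\qquad a_\ell|d^\ell|^2\le2\delta_\ell,\qquad |D_k^\top\hat G^\ell|^2\le2b_\ell\delta_\ell . \tag{12}$$

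## 4 Convergence results

Both kinds of infinite run will be reduced to the following criterion.

**Proposition 1** (Criticality) *If $x^{k(\ell)}\to\bar x$ and $(1+b_\ell)\delta_\ell\to0$ along a subsequence of iterations, then $\bar x$ is critical for* (1).

*Proof* By (12), $\hat e_\ell\to0$ and $D_{k(\ell)}^\top\hat G^\ell\to0$ along the subsequence. The corresponding vectors $\hat G^\ell$ have an accumulation point $G$ in the compact set $S$. By continuity of $f$, $c$ and $Dc$, this $G$ satisfies (3) at $\bar x$. □

For serious steps we use the usual telescoping argument, as in [13].

**Lemma 1** (Infinitely many serious steps) *Suppose that $\{x:f(x)\le f(x^0)\}$ is bounded and that Algorithm 1 makes infinitely many serious steps. Then $\{x^k\}$ is bounded. At least one of its accumulation points is critical if*

$$\sum_k\frac1{b_{\ell_k}}=\infty, \tag{13}$$

*and all of them are critical if*

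$$\sup_k b_{\ell_k}<\infty. \tag{13'}$$

*Proof* For $\ell=\ell_k$, the subgradient inequality for $\Gamma^\ell$, followed by (8) and (9), gives

$$f(x^{k+1})\le h(c_k(d^\ell))+\Gamma^{\ell\top}\big[c(x^{k+1})-c_k(d^\ell)\big]\le f(x^k)-(m_1-m_2)\delta_{\ell}.$$

Thus $\{x^k\}$ stays in the compact initial level set, and $\sum_k\delta_{\ell_k}<\infty$.

Under (13), the series $\sum_k1/(1+b_{\ell_k})$ also diverges, since $1/(1+b)\ge\frac12\min(1,1/b)$ for $b>0$. Therefore $\liminf_k(1+b_{\ell_k})\delta_{\ell_k}=0$. Take a subsequence realizing this lower limit on which $x^k$ converges, and apply Proposition 1.

Under (13'), the whole sequence $(1+b_{\ell_k})\delta_{\ell_k}$ tends to zero, so Proposition 1 applies to every accumulation point. □

The next lemma contains the simplification.

**Lemma 2** (Finitely many serious steps) *Suppose that Algorithm 1 does not stop and that no iteration $\ell\ge\hat\ell$ is serious. Let $\hat x$ be the final prox-center. If*

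$$\sum_{\ell>\hat\ell}\frac{a_{\ell-1}}{b_\ell^2}=\infty, \tag{14}$$

*then $\hat x$ is critical for* (1) *and $d^\ell\to0$.*

*Proof* For $\ell\ge\hat\ell$, the index $k$ is fixed and $\mu_\ell$ is nondecreasing. The terms of (14) are thus at most $1/a_\ell$, and so $\sum_\ell1/a_\ell=\infty$. Put $R:=L|D_k|$ and $s_\ell:=|d^{\ell+1}-d^\ell|$.

By (4), (7) and $|\cdot|_{\ell+1}\ge|\cdot|_\ell$,

$$\delta_{\ell+1}\le f(\hat x)-G^\top c_k(d^{\ell+1})-\tfrac12|d^{\ell+1}|_\ell^2\qquad\text{for all }G\in\operatorname{conv}\mathtt B_{\ell+1}. \tag{15}$$

We may take $G=\hat G^\ell$ after both null and backtracking steps, and then (11) gives

$$\delta_{\ell+1}\le\delta_\ell-\tfrac12a_\ell s_\ell^2 . \tag{16}$$

After a null step we may also take $G=G^\ell$. By (2) and the failure of (8), $G^{\ell\top}c_k(d^\ell)>f(\hat x)-m_1\delta_\ell$. Replacing $d^\ell$ by $d^{\ell+1}$ changes the left side by at most $Rs_\ell$, so (15) gives

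$$\delta_{\ell+1}\le m_1\delta_\ell+Rs_\ell . \tag{17}$$

We claim that $\liminf_\ell a_\ell\delta_\ell=0$. Suppose instead that, for some $\varepsilon>0$,

$$a_\ell\delta_\ell\ge\varepsilon\qquad\text{for all large }\ell. \tag{18}$$

If there were infinitely many backtracking steps, we would have $a_\ell\to\infty$. Since $|d^\ell|\le R/a_\ell$ by (6), the failure of (9) and the differentiability of $c$ at $\hat x$ would give, along those steps,

$$m_2\delta_\ell<L\,|c(\hat x+d^\ell)-c_k(d^\ell)|=o(1/a_\ell),$$

contrary to (18). Hence (17) holds for all large $\ell$.

For such $\ell$, let $\rho_\ell:=\delta_{\ell+1}/\delta_\ell$. By (16) and (18), we have $\rho_\ell\le1$ and $(s_\ell/\delta_\ell)^2\le2(1-\rho_\ell)/\varepsilon$. Dividing (17) by $\delta_\ell$ therefore yields

$$\rho_\ell\le m_1+R\sqrt{2(1-\rho_\ell)/\varepsilon}. \tag{19}$$

As $m_1<1$, no subsequence of $\{\rho_\ell\}$ can tend to $1$. So $\limsup_\ell\rho_\ell<1$, and $\sum_\ell\delta_\ell<\infty$ by the ratio test. This contradicts (18), because $\sum_\ell1/a_\ell=\infty$, and proves the claim.

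Finally, $(1+b_\ell)/a_\ell$ is bounded, since $b_\ell-a_\ell$ is constant and $a_\ell\ge a_{\hat\ell}>0$. Thus $\liminf_\ell(1+b_\ell)\delta_\ell=0$, and $\hat x$ is critical by Proposition 1. By (16), $\{\delta_\ell\}$ is nonincreasing, so it tends to zero. Then $|d^\ell|^2\le2\delta_\ell/a_{\hat\ell}\to0$ by (12). □

Conditions (13), (13') and (14) are those numbered (18), (18') and (24) in [13]. The index at which the last series starts does not affect its divergence. The following result therefore contains [13, Thm. 1].

**Theorem 1** (Convergence) *Let $h:\mathbb R^m\to\mathbb R$ be convex and positively homogeneous, and let $c$ be of class $C^1$. Suppose that $\{x:f(x)\le f(x^0)\}$ is bounded, as is the case when $f=h\circ c$ is inf-compact. For Algorithm 1, with $0<m_2<m_1<1$ and zero stopping tolerance, the following statements hold.*

*(i) If there are infinitely many serious steps and* (13) *holds, then $\{x^k\}$ is bounded and has a critical accumulation point.*

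*(i') If there are infinitely many serious steps and* (13') *holds, then $\{x^k\}$ is bounded and all its accumulation points are critical.*

*(ii) If the run is infinite, there are finitely many serious steps, and* (14) *holds, then the final prox-center $\hat x$ is critical and the whole sequence $\{\hat x+d^\ell\}$ converges to $\hat x$.*

*(iii) If the algorithm stops at iteration $\ell$, then $x^{k(\ell)}$ is critical and $d^\ell=0$.*

*Proof* Lemma 1 gives (i) and (i'), and Lemma 2 gives (ii). In (iii), the stopping test is (3) with $G=\hat G^\ell$, and $d^\ell=0$ by (6). □

The two remarks below are not used in the proof.

*Remark 1 (Inf-compactness)* We use this term in its standard sense, that every level set is compact. The wording in [13] asks only for one nonempty compact level set. This is equivalent for convex $f$, but in general the theorem would be false under that literal reading.

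To see this, take $h(C)=C$ and $c(x)=x/(1+x^2)$ on $\mathbb R$, so that $\{f\le-1/4\}$ is a nonempty compact interval. Let $x^0=2$, $M_k=0$ and $\mu_\ell=1/m_2$. On $[2,\infty)$ we have $c'<0$ and $c''\le1$. At a center in this interval,

$$d^\ell=-m_2c'(x^k)>0,\qquad m_2\delta_\ell=\tfrac12(d^\ell)^2,\qquad h(c_k(d^\ell))=f(x^k)-2\delta_\ell ,$$

so (8) and (9) hold. All steps are serious and $\{x^k\}$ increases. A finite limit would be a zero of $c'$ in $[2,\infty)$, hence $x^k\to\infty$.

*Remark 2 (Finite backtracking)* Lemma 2 needs backtracking to cease only under the hypothesis (18). For $c$ of class $C^2$, it is shown in [13] that backtracking always ceases after a last serious step. This also follows quickly here. Since $|d^\ell|\le R/a_{\hat\ell}$, there is $\beta$ with $|c(\hat x+d^\ell)-c_k(d^\ell)|\le\beta|d^\ell|^2$ for all $\ell\ge\hat\ell$. At a backtracking step, (12) gives

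$$\tfrac12m_2a_\ell|d^\ell|^2\le m_2\delta_\ell<L\beta|d^\ell|^2,$$

so $a_\ell<2L\beta/m_2$. Each such step raises $a_\ell$ by at least $\mu_{\min}$, so there are finitely many.

## 5 Concluding remarks

Beyond the optimality conditions for (5), the proof uses only compactness of $S$, first-order smoothness of $c$, and elementary facts about series. It gives slightly more than [13], where the backtracking analysis assumes that $c$ is $C^2$ and convergence of the trial points is stated for a subsequence. Positive homogeneity enters through $S$ and (2); we have not treated the more general outer functions and constraints of [3].

*Comparison with* [13]. The treatment of serious steps is essentially unchanged. After a last serious step, the original proof passes through five stages:

1. A second-order estimate and a limit theorem for proximal points control backtracking.
2. Convergence of the subproblem values yields boundedness of $\{d^\ell\}$ and $d^{\ell+1}-d^\ell\to0$.
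3. A bound on the model error yields $\delta_\ell\to0$.
4. A second use of these estimates yields $\sum a_{\ell-1}\delta_\ell^2<\infty$.
5. This is converted into a weighted series of fourth powers of $|D_k^\top\hat G^\ell|$.

Lemma 2 replaces these stages by the refutation of (18). The same lower bound makes the linearization error negligible and forces geometric decay of $\delta_\ell$. The limits $\delta_\ell\to0$ and $d^\ell\to0$ come out at the end as consequences.

*Origin of the ingredients.* Identity (11) and inequalities (16) and (17) belong to the classical theory [2,7]. They correspond to relations (21), (25) and (28)–(29) of [13], and related estimates appear in [11, Lemmas 2 and 3]. Comparing a linearization error with the predicted decrease is a familiar device from line-search and trust-region methods; see [6, Ch. 14] for composite functions.

The idea that a lower bound on $\delta_\ell$ forces null steps to end underlies the convex complexity analyses [4,5,8], and (19) is a scaled relative of the quadratic recursion used there. In [4], that recursion is solved and compared with the exact proximal gap in order to count iterations. Theorem 1 makes no claim about rates, and its proof needs neither step: it is enough to observe that (19) fails near $\rho_\ell=1$.
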